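# The Price of Learning the Frequency in Cascading Bandits with a Known Catalog

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform can measure the appeal of its messages without changing how often it sends them, but it must experiment to learn how users react to frequency. We ask what this experiment costs for a given catalog of messages. We use the cascading bandit with frequency control of Wang, Cao, Zhang and Qi, with known attraction probabilities, equal rewards, observed abandonment, and an unknown staying probability that is nonincreasing in the number of messages. For every catalog we give an explicit formula for the minimax regret over $T$ users. It is accurate up to universal constant factors and an additive $O((d+\log T)\log^3T)$, where $d$ bounds the feedback delay. For attraction probabilities $\kappa k^{-\alpha}$, a fixed delay and a length cap of at least $T^{1/3}$, the regret has order $\sqrt{T\log T}$ when $\alpha<1$ or $\alpha\ge3/2$. In between, it rises to $T^{2/(3+\kappa)}$ at $\alpha=1$ and to $T^{1-\alpha/3}$ for $1<\alpha<3/2$.

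## 1 Introduction

Every additional marketing message is another chance of a click, but frequent messages drive users to unsubscribe. Wang, Cao, Zhang and Qi [1] model this with a cascading bandit in which the length $m$ of a list sets the frequency. A user who skips a message stays with probability $q(m)$. Their algorithm learns $q$ together with the attraction probabilities. For $N$ messages, length cap $M$ and response delay at most $\tau_{\max}$, their regret bound is $O((N+M^2)\sqrt{T\log T}+N\tau_{\max})$.

The two unknowns are of different kinds. Attraction probabilities are shared by all frequencies, so logs collected at one frequency can reveal them. The same logs reveal only one point of $q$. This leads to our question: *given the catalog, how much regret does it take to learn the frequency, and which catalogs make this hard?*

The catalog acts in three ways. It sets the gain from one more message, the sensitivity of the payoff to abandonment, and the number of chances that each user has to abandon. We determine how these combine, assuming equal rewards and a nonincreasing $q$. Our contributions are as follows.

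- **A formula for every catalog.** We define a quantity $\Phi$ by maximizing over one length and one staying probability. Every policy has worst-case regret $\Omega(\Phi-1)$, even if it changes or reorders messages to gain information (Theorem 3.4).
- **A matching algorithm.** We achieve regret $O(\Phi+(d+\log T)\log^3T)$ (Theorem 3.3). No logarithm multiplies $\Phi$, and the additive term involves neither $N$ nor $M$.
- **Exact rates.** We evaluate $\Phi$ for identical messages and for power-law catalogs (Section 4). The difficulty is neither monotone nor continuous in the power-law exponent.

**Related work.** Cascading bandits were introduced in [2, 3]. For a fixed list length, Vial et al. [4] proved the minimax rate $\tilde\Theta(\sqrt{NT})$ when $N$ is large relative to the length, and showed the importance of adapting to variance. Cao and Sun [5] studied abandonment, and [1] made it depend on frequency. These papers learn the attraction probabilities. Our upper bound does not cover that task, while our lower bound applies with or without it.

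Our problem is closest to posted pricing, where a monotone demand curve is unknown. Kleinberg and Leighton [6] found the exponent $2/3$ there, and our lower bound adapts their idea of perturbing an equal-payoff curve. Such problems are one-sided Lipschitz bandits [7], for which Potfer and Perchet [8] recently gave instance-dependent bounds. In our setting, discretization combined with MOSS [9] gives $O(\min\{\sqrt{MT},T^{2/3}\})$ without delay. We show that this is tight for the worst catalog and too large by a power of $T$ for others. The improvement uses the abandonment observations, whose precision depends on both the catalog and the unknown curve.

Our algorithm borrows three tools: playing against a target payoff [10], noisy bisection [11], and round-robin elimination under delay [12].

## 2 Problem formulation

### 2.1 Model

The catalog has $N$ messages with known attraction probabilities $1>v_1\ge\dots\ge v_N>0$. The length cap satisfies $3\le M\le N$. The unknown is a curve $1\ge q(1)\ge\dots\ge q(M)\ge0$.

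Users $t=1,\dots,T$ arrive in turn. On arrival, each is assigned an ordered list $S$ of $m\le M$ distinct messages. On receiving message $i$, she clicks with probability $v_i$, which pays 1 and ends the interaction. Otherwise she *skips* it. After any skip she stays with probability $q(m)$ and otherwise abandons. All these events are independent.

The agent sees the full response of user $t$ before serving user $t+d+1$, and possibly earlier. The timing carries no information. In the terms of [1], $d$ is the re-targeting window plus $\tau_{\max}$.

Let $U(S,x)$ be the click probability and $L(S,x)$ the expected number of skips when the staying probability is $x$. Put $s_k=\prod_{j\le k}(1-v_j)$ and $p_k=v_ks_{k-1}$. Both sequences are decreasing. For the list $(1,\dots,m)$, the two quantities are
$$U_m(x)=\sum_{k=1}^mp_kx^{k-1},\qquad L_m(x)=\sum_{k=1}^ms_kx^{k-1}.$$
With $u^*=\max_SU(S,q(|S|))$, the minimax regret of the catalog is
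$$\mathrm{Reg}^*(T)=\inf_{\text{policy}}\ \sup_q\ \mathbb E\sum_{t=1}^T\big[u^*-U(S_t,q(|S_t|))\big].$$

### 2.2 Structure of the payoff

The first lemma shows that $(1,\dots,m)$ is the best list of length $m$. It also gives the price of obtaining extra observations from another list.

**Lemma 2.1** For every list $S$ of length $m$ and every $x\in[0,1]$,
$$U_m(x)-U(S,x)\ge(1-x)\big(L(S,x)-L_m(x)\big)\ge0.$$

The second says that a relative loss of $1/m$ in the staying probability outweighs any number of messages beyond the first $m$.

**Lemma 2.2** For $2\le m\le M$ and $z\in[0,1]$, we have $U_m(z)\ge U_M\big((1-1/m)z\big)$.

## 3 Learning the frequency

### 3.1 The complexity of a catalog

For $2\le n\le M$ and $x\in[0,1]$, define
$$\sigma_n^2(x)=\frac{(1-x)\,U_n'(x)^2}{L_n(x)},\qquad g_n(x)=\begin{cases}np_nx^{n-1},&n\ge3,\\ U_M(x)-U_2(x),&n=2.\end{cases}$$
Here $\sigma_n$ measures the noise per user when the payoff is estimated from abandonments, and $g_n$ measures the payoff at stake among lengths of order $n$. Length 2 is special because it always does at least as well as length 1. Set
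$$\varphi_n(x)=\min\Big\{\sigma_n(x)\sqrt{nT},\ \ \big(\sigma_n^2(x)g_n(x)\big)^{1/3}T^{2/3},\ \ g_n(x)T\Big\},\qquad \Phi=\max_{n,x}\varphi_n(x).$$

### 3.2 Algorithm

Let $\eta=(\Phi+1)/T$. "Send $m$" means assigning the list $(1,\dots,m)$. The response of user $t$ is processed just before user $t+d+1$ is served. Each test or step uses only the responses of its own users.

If $g_2(1)\le\eta$, always send 2. Otherwise define $x_0$ by $g_2(x_0)=\eta$, and put $w_0=U_M(x_0)$.

Algorithm 1 tries to earn about $w$ per user, and stops when this appears impossible.

**Algorithm 1: Hold$(w,\varepsilon)$, for $\varepsilon\ge8\eta$.**

1. If $w\le w_0$, send 2 forever. If $w\ge U_M(1)$, stop.
2. *Grid.* For each $m$ with $U_m(1)\ge w$, define $z_m$ by $U_m(z_m)=w$. Let $m_1$ be the least such $m$. Given $m_i$, put $\mu_i=U'_{m_i}(z_{m_i})$, and let $m_{i+1}$ be the least $m$ with $z_m<z_{m_i}-\varepsilon/\mu_i$, if there is one. This gives $m_1<\dots<m_K$.
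3. *Screening.* Let $\bar a=1-z_M$ and $H=\lceil C_0\log T\rceil$, where $C_0$ is a large constant. To test $m$, send it until $H$ abandonments or $\lceil H/(2\bar a)\rceil$ skips have been processed. Reject $m$ if at least $H$ of the first $\lceil H/(2\bar a)\rceil$ skips ended in abandonment, and accept it otherwise. By bisection, find $i$ with $m_i$ accepted (or $i=0$) and $m_{i+1}$ rejected (or $i=K$). Keep $m_1,\dots,m_i$.
4. *Elimination.* Put $\theta_i=1-z_{m_i}+2\varepsilon/\mu_i$ and $b_i=3\theta_i\mu_i/\varepsilon$. Send the kept lengths in cyclic order. Drop $m_i$ when its processed responses satisfy
$$\#\text{abandonments}-\theta_i\cdot\#\text{skips}\ge b_i.$$
Stop when no length remains.

Algorithm 2 searches for the right target. With $C_1$ the constant of Lemma 3.2 below, let
$$B(\varepsilon)=C_1\big(\eta^2T/\varepsilon+(d+\log T)\log T\big).$$

**Algorithm 2.** Put $r_j=(3/4)^j$ and $\varepsilon_j=r_j/12$. Let $J$ be the least $j\ge0$ with $r_j<96\eta$, and let $I_0=[0,1]$.

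1. For $j=0,\dots,J-1$, run $8(J-j)+1$ trials of Hold(midpoint of $I_j$, $\varepsilon_j$). Cut each trial off at $n_j=\lceil4B(\varepsilon_j)/\varepsilon_j\rceil$ users. If most trials stop before the cutoff, let $I_{j+1}$ be the lower three quarters of $I_j$. Otherwise take the upper three quarters.
2. Let $l=\min I_J$ and $\varepsilon=8\eta$. For $i=1,2,\dots$, run Hold$(l-2^i\varepsilon,\varepsilon)$ until it stops.

### 3.3 Regret analysis

The key estimate bounds the total variance of any well-separated set of lengths, without losing a factor for the number of scales that it spans.

**Lemma 3.1** Let $x\in(0,1)$ satisfy $g_2(x)>\eta$. Let $2\le m_1<\dots<m_K\le M$ satisfy $U_{m_{i+1}}(x)-U_{m_i}(x)\ge\eta$ for all $i<K$. Then $\sum_i\sigma^2_{m_i}(x)\le C\eta^2T$ for a universal constant $C$.

**Lemma 3.2** Suppose that $g_2(1)>\eta$ and that $T$ exceeds a universal constant. Let $\bar u=\max\{u^*,w_0\}$. For suitable universal $C_0,C_1$, a run of Hold$(w,\varepsilon)$ cut off at $n\le T^3$ users has the following properties.

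(a) If $w<\bar u$, it stops with probability at most $1/4$.

(b) Its expected regret is at most $B(\varepsilon)+n\big((\bar u-w)^++2\varepsilon\big)$.

(c) If $w\ge\bar u+3\varepsilon$, it serves at most $B(\varepsilon)/\varepsilon$ users in expectation.

**Theorem 3.3** There is a universal $C$ such that, for every catalog, every nonincreasing $q$, and all $d\ge0$ and $T\ge2$, the policy of Section 3.2 has expected regret at most
$$C\big(\Phi+(d+\log T)\log^3T\big).$$

**Theorem 3.4** There is a universal $c>0$ such that, for every catalog and all $d\ge0$ and $T\ge2$,
$$\mathrm{Reg}^*(T)\ge c(\Phi-1).$$

## 4 Which catalogs are hard?

In this section $d\le\sqrt T/\log^3T$.

**Corollary 4.1** Let $T$ exceed a universal constant, and let all messages have the same attraction probability $v\in[1/M,1/3]$. Then, with universal constants,
$$\mathrm{Reg}^*(T)\asymp\min\Big\{\sqrt{MT},\ T^{2/3},\ \sqrt{(T/v)\log(e+v^3T)}\Big\}.$$
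The worst case over all catalogs is of order $\min\{\sqrt{MT},T^{2/3}\}$, attained at $v=1/M$.

**Corollary 4.2** Fix $\kappa\in(0,1)$ and $\alpha\ge0$. Let $v_k=\kappa k^{-\alpha}$ and $M\ge T^{1/3}$. As $T\to\infty$, with constants depending only on $\kappa$ and $\alpha$, the order of $\mathrm{Reg}^*(T)$ is:

| $0\le\alpha<1$ | $\alpha=1$ | $1<\alpha<3/2$ | $\alpha\ge3/2$ |
|:-:|:-:|:-:|:-:|
| $\sqrt{T\log T}$ | $T^{2/(3+\kappa)}$ | $T^{1-\alpha/3}$ | $\sqrt{T\log T}$ |

For small $\alpha$, users click early and long lists hardly differ. For large $\alpha$, many lengths can be worth comparing, but abandonments measure their payoffs precisely. Only in between are there many relevant lengths that are also noisy.

## 5 Conclusion

For a known catalog with equal rewards, one explicit quantity determines the minimax cost of learning a monotone frequency response, up to constant factors and an additive delay and polylogarithmic term. Unequal rewards remain open. There the optimal order changes with the staying probability, so the slope of the optimal payoff can jump, and our comparison of slopes no longer applies.

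# Supplementary Material

## 1 Notations

- $s_k$, $p_k$: the probabilities, without abandonment, of skipping the first $k$ messages and of clicking on message $k$
- $U_m$, $L_m$: the payoff and expected number of skips of the list $(1,\dots,m)$
- $\eta=(\Phi+1)/T$: the target accuracy
- $\Lambda=\eta^2T$, which is at least $\eta$
- $\lesssim,\gtrsim,\asymp$: comparisons up to universal constants, except in Corollary 4.2, where the constants may depend on $\kappa$ and $\alpha$

## 2 Proofs

**Proof of Lemma 2.1.** Let $s_k(S)$ be the product of $1-v_i$ over the first $k$ messages of $S$. Then $s_k(S)\ge s_k$ and $L(S,x)=\sum_{k\le m}s_k(S)x^{k-1}\ge L_m(x)$. A user clicks, abandons, or remains after the whole list, so
$$U(S,x)+(1-x)L(S,x)+s_m(S)x^m=1.\tag{1}$$
Subtract the same identity for $(1,\dots,m)$. □

**Proof of Lemma 2.2.** Let $x=(1-1/m)z$ and $G=\sum_{j=0}^{m-1}z^j$. The terms of $G$ are nonincreasing, so $G-1=z\sum_{j=0}^{m-2}z^j\ge xG$. Hence $G\ge1/(1-x)$. Since $p_k$ decreases,
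$$U_m(z)-U_M(x)=\sum_{k\le m}p_k(z^{k-1}-x^{k-1})-\sum_{m<k\le M}p_kx^{k-1}\ge p_m\Big(G-\frac1{1-x}\Big)\ge0.\qquad\square$$

We will use four elementary facts.

**(F1)** We have $U_m'(x)=\sum_{j<m}\sum_{j<k\le m}p_kx^{k-2}\le L_m(x)$. By (1), the abandonment probability $(1-x)L_m(x)$ is nonincreasing in $x$ and lies between $U_m(1)-U_m(x)$ and 1. Thus $\sigma_n\le1$. Also $g_n\le1$, since $np_n\le\sum_{k\le n}p_k$.

**(F2)** Both $L_m(x)/m$ and $U_m'(x)/\binom m2$ are nonincreasing in $m$, being weighted running averages of nonincreasing sequences.

**(F3)** Let $x\in[1/2,1)$, $h=1/(1-x)$ and $h<m\le M$. Then $L_M(x)\lesssim L_m(x)$ and $U_M'(x)\lesssim U_m'(x)$. Indeed, the weights $x^{k-1}$ and $(k-1)x^{k-2}$ have total masses $h$ and $h^2$. Since $x^{h-1}\ge1/e$, a constant fraction of each mass lies on $k\le m$, and the coefficients $s_k,p_k$ decrease.

**(F4)** For $x\le1/2$ we have $\sigma_n^2(x)\le4\sigma_n^2(1/2)$, because $L_n(x)\ge s_1\ge L_n(1/2)/2$. For $x\ge y=1-1/n$, the bound $y^{n-1}\ge1/e$ gives
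$$\sigma_n^2(x)\le e^2n(1-x)\,\sigma_n^2(y),\qquad x^{k-1}\le ey^{k-1}\quad(k\le n).$$
So, up to a constant factor, the maximum defining $\Phi$ can be restricted to $x\in[1/2,1)$ for $n=2$ and to $x\in[1/2,1-1/n]$ for $n\ge3$.

**Proof of Lemma 3.1.** If $x<1/2$, replace it by $1/2$. This preserves the hypotheses and costs a factor of 4 by (F4). Define $\omega_k(y)=\min\{1,p_ky^{k-1}/\eta\}$. Call $y\in[1/2,1)$ *admissible* if $g_2(y)>\eta$.

*Step 1.* We show that every admissible $y$ satisfies
$$\sigma_n^2(y)\le14\Lambda\quad(n\ge2),\qquad \sigma_n^2(y)\,n\,\omega_n(y)\le14\Lambda\quad(n\ge3).\tag{2}$$
If $g_n>\eta$, then $\varphi_n<\eta T$ forces one of the first two terms of $\varphi_n$ below $\eta T$. This says $\sigma_n^2\min\{n,g_n/\eta\}\le\Lambda$, which gives both bounds with constant 1.

Now suppose $g_n\le\eta$. Then $n\ge3$ and $n\omega_n\le1$, so the first bound suffices. Let $j\ge2$ be the largest index below $n$ with $g_j>\eta$. Put $a=1-y$ and $R=U_n'-U_j'$, so that $R\le2\sum_{j<k\le n}g_k$.

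Indices $k<1/a$ contribute at most $\eta/a$ to this sum. If $k_0$ is the first remaining index, then $g_{k_0+i}\le\eta(1+ia)y^i$, so the remaining indices contribute at most $2\eta/a$. Hence $aR\le6\eta$. Since $R\le L_n$ by (F1),
$$\sigma_n^2\le2\sigma_j^2+2aR^2/L_n\le2\Lambda+12\eta\le14\Lambda.$$

*Step 2.* By (2), the first three lengths contribute $O(\Lambda)$, so assume $K\ge4$. Let $h=1/(1-x)$. For $m_4\le k\le h$, the point $y=1-1/k\le x$ is admissible, because
$$g_2(y)\ge U_k(y)-U_2(y)\ge\big(U_k(x)-U_2(x)\big)/e\ge3\eta/e>\eta.$$
By (F4) and (2),
$$\sigma_k^2(x)\lesssim\Lambda k/h,\qquad\sigma_k^2(x)\omega_k(x)\lesssim\Lambda/h\qquad(m_4\le k\le h).\tag{3}$$

From now on all functions are evaluated at $x$. For $k>h$, the $\sigma_k^2$ are within constant factors of one another by (F3). Moreover,
$$\sum_{k>h}\omega_k\le2\max_{k>h}k\omega_k.$$
To see this, note that the number of terms equal to 1 is at most the index of the last one. The other terms decay with ratio at most $x$, so they sum to at most $h$ times the first of them. Combining this with (2) and (3) gives
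$$\sum_{k\ge m_4}\sigma_k^2\omega_k\lesssim\Lambda.\tag{4}$$

*Step 3.* Divide $m_4,\dots,m_K$ among the intervals $(h,\infty)$ and $(2^{-j-1}h,2^{-j}h]$, $j\ge0$. By (2) and (3), the last lengths of the intervals contribute $O(\Lambda(1+\sum_j2^{-j}))$ in total.

Any other $m_i$ has $m_{i+1}$ in the same interval. By (F2) and (F3), $\sigma_{m_i}^2\lesssim\sigma_k^2$ for $m_i<k\le m_{i+1}$. By the separation hypothesis, the $\omega_k$ over this range sum to at least 1. Therefore
$$\sigma^2_{m_i}\lesssim\sum_{m_i<k\le m_{i+1}}\sigma_k^2\omega_k,$$
and (4) completes the proof. □

**Proof of Lemma 3.2.** Monotonicity of $q$ gives
$$u^*\le U_M(q(2))=U_2(q(2))+g_2(q(2)).\tag{5}$$
Suppose $w\le w_0$. Only (b) needs proof. If $q(2)\le x_0$, then length 2 has regret at most $\eta$ by (5). Otherwise $U_2(q(2))\ge U_2(x_0)=w_0-\eta\ge w-\eta$. Both cases give (b). If $w\ge U_M(1)$, then $w\ge\bar u$ and no user is served, so all claims hold.

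Now let $w_0<w<U_M(1)$ and $x=z_M\in(x_0,1)$. Since $w>p_1$, we have $m_1\ge2$.

*The grid.* The $z_m$ decrease, and Lemma 2.2 gives $x\ge(1-1/m)z_m$. Hence $(z_m/x)^{m-1}\le e$ and $\mu_i\le eU'_{m_i}(x)$. For $m=m_i$ and $m'=m_{i+1}$, convexity gives
$$e\big(U_{m'}(x)-U_m(x)\big)\ge U_{m'}(z_{m'})-U_m(z_{m'})=U_m(z_m)-U_m(z_{m'})\ge U_m'(x)\frac{\varepsilon}{\mu_i}\ge\frac\varepsilon e.$$
As $\varepsilon\ge e^2\eta$, Lemma 3.1 applies, and $K\le1+1/\eta\le T+1$.

*Screening.* Write $a_i=1-q(m_i)$. Call screening *correct* if no test rejects a length with $a_i\le\bar a$ or accepts one with $a_i>4\bar a$. Successive skips in a test end in abandonment independently with probability $a_i$. The binomial count used by the test has mean at most $H/2+1$ in the first case and at least $2H$ in the second. There are $O(\log T)$ tests. By Chernoff's bound, for large $C_0$, screening is correct except with probability $T^{-4}$. When it is correct, monotonicity shows that every kept length has $a_i\le4\bar a$ and every discarded length has $a_i>\bar a$.

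*Part (a).* Here $w<u^*$, so an optimal length $m^*$ satisfies $m^*\ge m_1$ and $q(m^*)\ge z_{m^*}$. For the largest $m_i\le m^*$,
$$q(m_i)\ge z_{m^*}\ge\max\{x,\ z_{m_i}-\varepsilon/\mu_i\}.$$
Thus correct screening keeps $m_i$, and $a_i\le(1-\lambda)\theta_i$ with $\lambda=\varepsilon/(\theta_i\mu_i)\le1/2$. If $\xi$ indicates abandonment after one skip, then
$$\mathbb Ee^{\lambda(\xi-\theta_i)}\le\exp\big(a_i\lambda(1+\lambda)-\lambda\theta_i\big)\le1.$$
By Ville's inequality, $m_i$ is dropped with probability at most $e^{-\lambda b_i}=e^{-3}$. Since $e^{-3}+T^{-4}\le1/4$, (a) follows.

*Parts (b) and (c).* Define the *shortfall* of a user who is sent $m$ as $(w-2\varepsilon-U_m(q(m)))^+$. Her regret is at most her shortfall plus $(\bar u-w)^++2\varepsilon$. In case (c), her shortfall is at least $\varepsilon$. So it suffices to bound the expected total shortfall by $B(\varepsilon)$.

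A grid length has $U_m(1)\ge w$, so by (F1) its shortfall is at most its abandonment probability. Each test causes at most $H+d$ abandonments. Screening therefore contributes $O((d+\log T)\log T)$. Elimination after incorrect screening contributes at most $nT^{-4}\le1$.

Condition on a correct screening outcome. By (F1), a kept length has $L_{m_i}(q(m_i))\ge L_{m_i}(x)/4$. Hence
$$\rho_i:=\frac{\mu_i}{L_{m_i}(q(m_i))}\le4e\,\frac{U'_{m_i}(x)}{L_{m_i}(x)}\le4e.$$
Let $W$ be one user's contribution to the elimination statistic of $m_i$. Then $W\le1$ and $\mathbb EW=(a_i-\theta_i)L_{m_i}(q(m_i))$. The tangent to $U_{m_i}$ at $z_{m_i}$ gives
$$w-2\varepsilon-U_{m_i}(q(m_i))\le\mu_i(a_i-\theta_i)=\rho_i\,\mathbb EW.$$

Let $P_i$ count the users of $m_i$ whose responses are unprocessed when $m_i$ is dropped or, if it is never dropped, at the cutoff. The sum of $W$ over all users of $m_i$ is at most $b_i+1+P_i$. Each assignment precedes the user's response, so Wald's identity bounds the expected shortfall of $m_i$ by $\rho_i(b_i+1+\mathbb EP_i)$.

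If $m_i$ is dropped when $k$ lengths are active, the cyclic order gives $P_i\le d/k$. Each $k$ occurs at most once, and at most $d$ responses are pending at the cutoff. Hence $\sum_iP_i\le d(2+\log K)$.

Finally, $b_i\lesssim1+\bar aU'_{m_i}(x)/\varepsilon$. For $i\ge2$ the second term is at least $1/e$, because $\bar a\ge z_{m_1}-z_{m_2}>\varepsilon/\mu_1$ and $\mu_1\le eU'_{m_i}(x)$. By Lemma 3.1,
$$\sum_{i\text{ kept}}\rho_i(b_i+1)\lesssim1+\frac1\varepsilon\sum_i\sigma_{m_i}^2(x)\lesssim1+\frac\Lambda\varepsilon.$$
These contributions sum to at most $B(\varepsilon)$ for a large $C_1$. □

**Proof of Theorem 3.3.** If $g_2(1)\le\eta$, then (5) bounds the regret by $\eta T=\Phi+1$. Otherwise, we may assume that $T$ is large and $d\le T$, since regret never exceeds $T$. Then $J\lesssim\log T$ and $n_j\le T^3$. Regret per user is nonnegative, so we may let Step 1 of Algorithm 2 finish and then allow $T$ more users in Step 2.

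*Step 1.* Suppose $\bar u\in I_j$. It can be lost only if it lies in an outer quarter of $I_j$. In the top quarter, each trial stops with probability at most $1/4$, by Lemma 3.2(a). In the bottom quarter, each trial reaches its cutoff with probability at most $1/4$, by (c) and Markov's inequality. The trials are conditionally independent, so Hoeffding's inequality bounds the probability of losing $\bar u$ at stage $j$ by $e^{-(J-j)}$.

If $\bar u$ is lost at stage $i$, then it and all later intervals lie in $I_i$. So every random point $y\in I_j$ satisfies
$$\mathbb E|y-\bar u|\le r_j+\sum_{i<j}e^{-(J-i)}r_i\le r_j+r_J\sum_{k\ge1}\Big(\frac4{3e}\Big)^k\le2r_j.\tag{6}$$
By (b) and (6), a trial at stage $j$ has expected regret $O(B(\varepsilon_j))$. Since $\varepsilon_j\ge8\eta(4/3)^{J-1-j}$, the cost of Step 1 is at most a constant times
$$\sum_{j<J}(J-j)B(\varepsilon_j)\lesssim\eta T+(d+\log T)\log^3T.$$

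*Step 2.* Let $\Delta=|l-\bar u|$. By (6), $\mathbb E\Delta\lesssim\eta$. Condition on $l$, and let $i_0$ be the least $i\ge1$ with $l-2^i\varepsilon<\bar u$. Then $i_0\le2^{i_0}\le2(1+\Delta/\varepsilon)$.

By (b), a run with $i<i_0$ costs at most $B(\varepsilon)+2\varepsilon T$. A run with $i\ge i_0$ starts with probability at most $4^{-(i-i_0)}$, by (a), and then costs at most $B(\varepsilon)+T(\Delta+2^i\varepsilon+2\varepsilon)$. The sum is
$$O\big((1+\Delta/\varepsilon)(B(\varepsilon)+\varepsilon T)\big).$$
As $\varepsilon=8\eta$, its expectation is $O(\eta T+(d+\log T)\log T)$. □

**Proof of Theorem 3.4.** It suffices to treat $d=0$. Fix $(n,x)$ in the range given by (F4). Write $a=1-x$, $\mu=U_n'(x)$, $L=L_n(x)$, $g=g_n(x)$ and $\sigma=\sigma_n(x)$. We first adapt the averaging argument of [13] to arbitrary lists.

*Claim.* Let $K\ge2$, $0<\delta\le\min\{a/2,\sqrt{aK/(256TL)}\}$ and $0<\varepsilon\le\delta\mu$. Suppose that a baseline curve $q^\circ$ and $K$ alternatives $q^j$, all nonincreasing, satisfy the following.

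1. At each length, at most two alternatives differ from $q^\circ$.
2. If $q^j(m)\ne q^\circ(m)$, then $m\le n$, $q^\circ(m)\le x$, $q^j(m)\ge1/4$ and $|q^j(m)-q^\circ(m)|\le\delta$.
3. There are disjoint sets $A_j$ such that, under $q^j$, every list with length outside $A_j$ has regret at least $\varepsilon$.

Then $\mathrm{Reg}^*(T)\ge\varepsilon T/4$.

To prove this, fix a policy. We may assume that its regret under $q^\circ$ is at most $\varepsilon T$. Consider the lengths at which some alternative differs from $q^\circ$. By Lemma 2.1, a list of such a length yields, under $q^\circ$, at most $L+(\text{its regret})/a$ expected skips. Since $\varepsilon\le aL$, the expected total number of skips at these lengths is at most $2TL$.

Each such skip contributes at most $\delta^2/[q^j(m)(1-q^j(m))]\le8\delta^2/a$ to the divergence from $q^\circ$ to $q^j$. The chain rule gives
$$\sum_j\mathrm{KL}(\mathbb P^\circ\|\mathbb P^j)\le32\delta^2TL/a\le K/8.$$
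Let $f_j$ be the fraction of users assigned a length in $A_j$. By Pinsker's and Jensen's inequalities, $K^{-1}\sum_j\mathbb E^jf_j\le1/K+1/4\le3/4$. Some alternative therefore has regret at least $\varepsilon T/4$, which proves the claim.

*Case $n\ge3$.* Let $k_0=\lceil n/2\rceil$ and $w=U_{k_0}(x)$. For $m\ge k_0$, define $z_m$ by $U_m(z_m)=w$. Lemma 2.2 gives $x\ge z_m\ge(1-1/k_0)x\ge1/4$. Also $(1-1/k_0)^n\ge1/16$ and $\binom n2\le6\binom{k_0}2$. By (F2) and convexity,
$$U_m'(z_m)\ge\mu/96\quad(k_0\le m\le n),$$
$$\mu(z_{m-1}-z_m)\ge U_{m-1}(z_{m-1})-U_{m-1}(z_m)=p_mz_m^{m-1}\ge\frac g{16n}\quad(k_0<m\le n).$$

Take an integer $1\le\nu\le\lfloor n/2\rfloor$. Put $r=\lfloor\lfloor n/2\rfloor/\nu\rfloor\ge n/(6\nu)$ and $k_j=k_0+jr$ for $0\le j\le\nu$. Set
$$\delta=\min\Big\{\frac g{384\,\nu\mu},\ \sqrt{\frac{a\nu}{256TL}}\Big\}.$$
Then $4\delta\le z_{k_{j-1}}-z_{k_j}\le1/k_0\le2a$ for $j\ge1$, where the last step uses $a\ge1/n$.

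Let $q^\circ(m)=z_{\max\{m,k_0\}}$. Under this curve no list earns more than $w$. Let $A_0=\{1,\dots,k_0\}$ and $A_j=\{k_{j-1}+1,\dots,k_j\}$ for $j\ge1$. Define $q^j=\max\{q^\circ,z_{k_j}+\delta\}$ on $A_j$ and $q^j=q^\circ$ elsewhere. Each $q^j$ is nonincreasing, and under it length $k_j$ earns at least $w+\delta\mu/96$. The claim, with $K=\nu+1$ and $\varepsilon=\delta\mu/96$, gives
$$\mathrm{Reg}^*(T)\gtrsim\min\{gT/\nu,\ \sigma\sqrt{\nu T}\}.$$
Choose $\nu=\lfloor(g^2T/\sigma^2)^{1/3}\rfloor$, clipped to $[1,\lfloor n/2\rfloor]$. This yields $\mathrm{Reg}^*(T)\gtrsim\varphi_n(x)$.

*Case $n=2$.* Here $\mu=p_2$. Define $z$ by $U_M(z)=U_2(x)$, so that $p_2(x-z)=g_2(z)$. In $g_2(x)=\sum_{j=2}^{M-1}p_{j+1}x^j$, for each $i\ge2$ the terms $j=2i-2$ and $j=2i-1$ are each at most $4p_{i+1}x^{2i}$. Hence $g\le8g_2(x^2)$. Considering $z<x^2$ and $z\ge x^2$ separately gives $x-z\ge\min\{a/2,\ g/(8p_2)\}$.

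Let $\delta=\min\{a/2,\ g/(8p_2),\ \sqrt{a/(128TL)}\}$, and take
$$q^\circ=(x,x,z,\dots,z),\qquad q^\pm=(x\pm\delta,x\pm\delta,z,\dots,z).$$
The claim applies with $A_+=\{1,2\}$, $A_-=\{3,\dots,M\}$ and $\varepsilon=p_2\delta$. It gives
$$\mathrm{Reg}^*(T)\gtrsim\min\{ap_2T,\ gT,\ \sigma\sqrt T\}.$$
If $\varphi_2(x)\ge1$, then $\sigma\sqrt{2T}\ge1$, and (F1) gives $ap_2T\ge\sigma^2T\ge\sigma\sqrt{T/2}$. So $\mathrm{Reg}^*(T)\gtrsim\varphi_2(x)$ whenever $\varphi_2(x)\ge1$.

The same argument works with any fixed positive threshold in place of 1, which absorbs the constant lost in (F4). Thus $\mathrm{Reg}^*(T)\gtrsim\Phi$ whenever $\Phi\ge1$. For $\Phi<1$ there is nothing to prove. □

In both corollaries the claimed rate is $\Omega(\sqrt T)$, and the additive term of Theorem 3.3 is $O(\sqrt T)$. So it suffices to evaluate $\Phi$.

**Proof of Corollary 4.1.** By (F1), every catalog has $\Phi\le\min\{\sqrt{MT},T^{2/3}\}$. For identical messages, put $y=v^3T$ and $\ell=\log(e+y)$, and note that $\sqrt{T/v}=T^{2/3}y^{-1/6}$.

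If $n\le4\ell/v$, the first term of $\varphi_n$ is at most $2\sqrt{\ell T/v}$. Otherwise $g_n\lesssim nve^{-nv}\lesssim e^{-2\ell}\le y^{-1/2}$, so the second term is $O(\sqrt{T/v})$.

For the lower bound, take $x=1-v$ and $n=\min\{M,\lceil(1+\ell/24)/v\rceil\}$, so $n\ge1/v\ge3$. Then $U_n'(x)\gtrsim1/v\ge L_n(x)$, and hence $\sigma_n\gtrsim1$. Also $g_n\ge(1-v)^{2n-2}\gtrsim e^{-\ell/8}$. Up to constants, the three terms of $\varphi_n$ are at least
$$\min\{\sqrt{MT},\sqrt{\ell T/v}\},\qquad T^{2/3}(e+y)^{-1/24},\qquad T^{7/8}.$$
Since $(e+y)^{-1/24}\gtrsim\min\{1,\sqrt\ell\,y^{-1/6}\}$, each is at least a constant times the claimed rate. □

**Proof of Corollary 4.2.** We have $\varphi_2\le\sqrt{2T}$. By (F4), it remains to consider $n\ge3$ and $h=1/(1-x)\in[2,n]$. Put $t=n/h\ge1$. Then $g_n(x)\le np_ne^{-t/2}$. By (F3) and $x^{h-1}\ge1/e$,
$$\sigma_n^2(x)\asymp\frac{\big(\sum_{2\le k\le h}kp_k\big)^2}{h\sum_{k\le h}s_k}.\tag{7}$$

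*Case $\alpha<1$ or $\alpha\ge3/2$.* If $\alpha<1$, then $s_k\le\exp(-\kappa k^{1-\alpha})$, so $\sum_kkp_k$ is bounded. If $\alpha\ge3/2$, then $s_k\asymp1$ and $\sum_{k\le h}kp_k\lesssim\sqrt h$. In both cases (7) gives $\sigma_n^2\lesssim1/h$, so
$$\varphi_n\lesssim\min\{\sqrt{tT},\ e^{-t/6}T^{2/3}\}\le\sqrt{T\log T}.$$
The last step uses the first term for $t\le\log T$ and the second otherwise.

Conversely, take $x=1/2$ and $n=\lfloor c'\log T\rfloor$ for a small $c'>0$. Then $\sigma_n^2\ge p_2^2/4$ and $g_n\ge\kappa n^{1-\alpha}((1-\kappa)/2)^n\ge T^{-1/8}$ for large $T$. Hence $\varphi_n\gtrsim\sqrt{T\log T}$.

*Case $1\le\alpha<3/2$.* We have $s_k\asymp k^{-\kappa}$ if $\alpha=1$, and $s_k\asymp1$ otherwise. By (7), $\sigma_n^2\asymp h^{\beta-1}$ and $p_n\asymp n^{-\gamma}$, where
$$(\beta,\gamma)=\begin{cases}(1-\kappa,\ 1+\kappa),&\alpha=1,\\(3-2\alpha,\ \alpha),&1<\alpha<3/2.\end{cases}$$
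In both cases $0<\beta<1<\gamma$ and $\beta+2\gamma\ge3$. Let $n_*=T^{1/(\beta+2\gamma)}\le M$ and $Q=T^{(\beta+\gamma)/(\beta+2\gamma)}$. The first two terms of $\varphi_n$ give
$$\varphi_n\lesssim Q\min\Big\{t^{1/2}(n/n_*)^{\beta/2},\ (te^{-t/2})^{1/3}(n/n_*)^{-(\gamma-\beta)/3}\Big\}.$$
Bound the minimum by the weighted geometric mean in which the powers of $n/n_*$ cancel. Both weights are positive, so the result is bounded over $t\ge1$. Thus $\Phi\lesssim Q$.

At $n=\lfloor n_*\rfloor$ and $x=1-1/n$, the three terms of $\varphi_n$ have orders $Q$, $Q$ and $n_*Q$. Hence $\Phi\asymp Q$. Substituting $(\beta,\gamma)$ gives $T^{2/(3+\kappa)}$ and $T^{1-\alpha/3}$. □
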